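\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{noitemsep, topsep=2pt}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Consistency for Latent Factor Clique Search through Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Zhou estimate the structure of a nonlinear latent factor model in two steps: (1) threshold a matrix of pairwise dependence measures and (2) assign one factor to each independent maximal clique of the resulting graph.
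Their main theorem states that this procedure is consistent in high dimensions.
We give a self-contained proof in two paragraphs, with the same error bound and the same growth condition on the dimension.
Its combinatorial step uses one fact twice: a clique lies in the neighborhood of each of its members.
We also make explicit three conventions that the theorem requires, and show by example that it fails without any one of them.
Because the argument treats one factor at a time, it further yields a partial recovery guarantee when thresholdability or the unique child condition is violated.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A latent factor model explains many observed variables through a few unobserved ones.
Before such a model can be fitted, one must decide how many factors there are and which observed variables each of them affects.
One line of work reads both answers from the cliques of a graph on the observed variables.
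For independent factors, \citet{Markham2020} use minimum edge clique covers.
For correlated factors in a linear model, \citet{Kim2023} use the independent maximal cliques of a thresholded correlation graph, and \citet{Kim2025} examine the robustness of that method by simulation.

More recently, \citet{Kim2026} extended the method to general dependence measures and to the model
\begin{equation} \label{eq:model}
X_i = g_i(Z, \varepsilon_i), \qquad i = 1, \dots, p.
\end{equation}
Here $Z \in \R^d$, with $d < p$, is a vector of possibly dependent factors, the errors $\varepsilon_i$ are independent, and each $g_i$ has partial derivatives in $z$.
Their main result (their Theorem~1) is high-dimensional consistency.
Its proof combines a union bound (their Lemma~2) with a correspondence between factors and cliques (their Lemma~1), whose proof is deferred to Lemma~4.3 of \citet{Kim2023}.
A further result, Lemma~3.2 of \citet{Kim2023}, shows that the algorithm's neighborhood search finds these cliques.

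In this note we argue with neighborhoods from the start, so that one short proof replaces this chain of results.
The child sets need no separate check of maximality or independence, and the other maximal cliques of the graph need no discussion.
A single chain of inclusions, Equation~\eqref{eq:sandwich}, identifies everything that the search returns.

The ingredients are known.
The union bound is that of Kim and Zhou, and our proof rederives their Lemma~3.2 in two sentences.
In graph theory, a closed neighborhood that is a clique is called a \emph{simplex}, and graphs whose edges are covered by simplices go back to \citet{McMorris1982}; see \citet{Cheston2006} for a survey.
\citet{Textor2015} apply these graphs to marginal independence.
They also record, citing \citet{Kloks2000}, the neighborhood inclusion on which our proof rests.
\citet[Lemma~2.3.5]{Deligeorgaki2022} likewise identify the members of a clique cover with neighborhoods in order to prove that the cover is unique.
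The original proof is itself elementary, and our simplification is a modest one; Section~\ref{sec:discussion} states its limits.

This note makes three contributions:
\begin{enumerate}
\item A direct proof of the consistency theorem that cites no auxiliary result and covers the estimator both as defined and as implemented.
\item Three conventions needed for the theorem to be true, each with a counterexample.
\item A partial recovery guarantee from the same argument, of the kind that \citet{Kim2026} mention as future work.
\end{enumerate}
Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:structure} describes the combinatorial step.
Section~\ref{sec:stats} states the theorem and its extension, and Section~\ref{sec:discussion} compares the two proofs.
Proofs are collected in the appendix.

\section{Preliminaries} \label{sec:preliminaries}

The definitions below are those of \citet{Kim2026}.
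We write $[p] = \{1, \dots, p\}$ and identify $X_i$ with its index $i$.

\begin{definition}[Jacobian Support]
The support $A_0$ consists of the $(i,k) \in [p] \times [d]$ for which $\partial g_i / \partial z_k$ is not identically zero.
The \emph{child set} of $Z_k$ is $C_k \coloneqq \{i : (i,k) \in A_0\}$, and $Z_k$ is a \emph{parent} of each member of $C_k$.
\end{definition}

All graphs are undirected with vertex set $[p]$, and a pair of vertices always means an unordered pair of distinct vertices.
A \emph{clique} is a set of pairwise adjacent vertices, and it is \emph{maximal} if no larger clique contains it.
The \emph{neighborhood} $N(v)$ consists of $v$ and all vertices adjacent to $v$.

\begin{definition}[Independent Maximal Clique]
A vertex that lies in exactly one maximal clique is a \emph{unique member} of that clique.
A maximal clique is \emph{independent} if it has a unique member.
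\end{definition}

Given an edge set $E$, the support $\psi(E)$ has one factor for each independent maximal clique, and the children of that factor are the members of the clique.
Supports are compared up to a relabeling of the factors.

\section{Structural Identifiability via Neighborhoods} \label{sec:structure}

The estimator reaches $A_0$ by way of the following graph.

\begin{definition}[Parent-Sharing Graph]
The edge set $E_0$ of the parent-sharing graph $\mathcal{G}_0$ consists of the pairs that lie in a common child set.
\end{definition}

Different supports can give the same graph, so a structural condition is imposed.

\begin{condition}[Unique Child Condition] \label{con:ucc}
Each $C_k$ has a member $u_k$ that belongs to no other child set.
\end{condition}

By the definition of $\mathcal{G}_0$, each $C_k$ is a clique, and under Condition~\ref{con:ucc} we have $C_k = N(u_k)$.
So every child set is a neighborhood that is a clique, which is exactly the kind of set that the algorithm collects.
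The only remaining question is whether some $v \in C_k$ can produce a different such set.
It cannot: if $N(v)$ and $N(u_k)$ are both cliques, then each lies inside the other.
This is the whole combinatorial step of the proof in Appendix~\ref{app:main}.

\section{Statistical Recovery via Thresholding} \label{sec:stats}

\subsection{Thresholdability}

Let $\rho_{ij}$ be any measure of dependence between $X_i$ and $X_j$, and let $r_{ij}$ be an estimate of it from a sample of size $n$.
The model, including $p = p_n$ and the quantities below, may change with $n$.

\begin{definition}[Thresholdable]
Let $\rho_+ \coloneqq \min_{(i,j) \in E_0} |\rho_{ij}|$ and $\rho_- \coloneqq \max_{(i,j) \notin E_0} |\rho_{ij}|$.
We call $E_0$ \emph{thresholdable} if the margin $\gamma \coloneqq (\rho_+ - \rho_-)/2$ is positive.
\end{definition}

With the threshold $\tau_0 \coloneqq (\rho_+ + \rho_-)/2$, we then have
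\begin{equation} \label{eq:separation}
|\rho_{ij}| \geq \tau_0 + \gamma \ \text{ for } (i,j) \in E_0,
\qquad
|\rho_{ij}| \leq \tau_0 - \gamma \ \text{ for } (i,j) \notin E_0.
\end{equation}
If $\mathcal{G}_0$ is empty or complete, any $\tau_0, \gamma > 0$ satisfying \eqref{eq:separation} may be used.
The estimators are
\begin{equation}
\hat{E}(\tau) \coloneqq \{(i,j) : |r_{ij}| > \tau\},
\qquad
\hat{A} \coloneqq \psi(\hat{E}(\tau_0)).
\end{equation}

\subsection{Error Bounds and Consistency}

The only property required of the estimates is a tail bound, valid for every pair:
\begin{equation} \label{eq:tail}
\Prob(|r_{ij} - \rho_{ij}| \geq \epsilon) \leq b(n, \epsilon).
\end{equation}
The following is Theorem~1 of \citet{Kim2026}, together with its finite-sample form.

\begin{theorem}[High-Dimensional Consistency] \label{thm:main}
Suppose that $E_0$ is thresholdable and that \eqref{eq:tail} holds.
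Then
\begin{equation} \label{eq:bound}
\Prob(\hat{E}(\tau_0) \neq E_0) \leq \binom{p}{2} b(n, \gamma).
\end{equation}
If Condition~\ref{con:ucc} also holds and every observed variable has a parent, then $\Prob(\hat{A} \neq A_0)$ obeys the same bound.
The bound tends to zero whenever $p_n = o(b(n,\gamma)^{-1/2})$.
\end{theorem}

Our statement differs from the printed one in three conventions.
First, $\tau_0$ is the midpoint of the gap rather than an arbitrary point of it, as the original proof tacitly requires.
Second, the event in \eqref{eq:tail} has $\geq$ rather than $>$, as in the original derivation of the bound for Kendall's coefficient.
Third, every observed variable has a parent, which is assumed explicitly in \citet{Kim2023}.
The theorem becomes false if any one of these is simply dropped.

\begin{example} \label{ex:conventions}
Let $X_1 = Z_1 + \varepsilon_1$, $X_2 = Z_1 + \varepsilon_2$ and $X_3 = Z_2 + \varepsilon_3$, with independent standard normal factors and errors.
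The Pearson correlations are $\rho_{12} = 1/2$ and $\rho_{13} = \rho_{23} = 0$, so $\tau_0 = \gamma = 1/4$.
In each case below $b(n,\gamma) \to 0$, yet recovery fails for every $n$.
\begin{enumerate}[label=(\alph*)]
\item Take $r_{ij} = \rho_{ij} + 1/8$ and $b(n,\epsilon) = e^{-n(\epsilon - 1/8)}$.
The threshold $1/16$ lies inside the gap, but $\hat{E}(1/16)$ is complete.
\item Take $r_{ij} = 1/4$ for all pairs.
The version of \eqref{eq:tail} with $>$ holds with $b(n,\epsilon) = 1$ for $\epsilon < 1/4$ and $b(n,\epsilon) = 1/n$ otherwise.
Every $\hat{E}(\tau)$ is empty or complete.
\item Remove $Z_2$ from the model, so that $X_3 = \varepsilon_3$, and take $r_{ij} = \rho_{ij}$ and $b(n,\epsilon) = 1/n$.
Then $d = 1$, but both $\{1,2\}$ and $\{3\}$ are independent maximal cliques.
\end{enumerate}
\end{example}

The proof also shows what remains true without the conventions.

\begin{remark} \label{rem:conventions}
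\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For any $\tau \in (\rho_-, \rho_+)$, Theorem~\ref{thm:main} holds with $\tau_0$ replaced by $\tau$ and $\gamma$ replaced by $\min\{\tau - \rho_-, \rho_+ - \tau\}$.
\item Suppose that \eqref{eq:tail} is known only with $>$.
If $b(n,\cdot)$ is left-continuous at $\gamma$, the theorem holds unchanged.
In general, let $T$ be the event that $|r_{ij}| = \tau_0$ for some $(i,j) \in E_0$.
Then
\[
\Prob(T) \leq \Prob(\hat{E}(\tau_0) \neq E_0) \leq \Prob(T) + \binom{p}{2} b(n,\gamma),
\]
so exact ties are the only obstacle to consistency.
\item Under Condition~\ref{con:ucc} alone, $\psi(E_0)$ equals $A_0$ together with one extra factor for each parentless variable, having that variable as its only child.
\end{enumerate}
\end{remark}

\subsection{Partial Recovery}

To recover $C_k$, the proof of Theorem~\ref{thm:main} uses only the pairs inside $C_k$ and the pairs containing $u_k$.
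It therefore applies to individual factors, even when $E_0$ is not thresholdable or Condition~\ref{con:ucc} fails.

\begin{proposition}[Recovery of Individual Factors] \label{prop:partial}
Assume \eqref{eq:tail}, and fix $\tau, \delta > 0$ and $K \subseteq [d]$.
Suppose that for each $k \in K$ there is a $u_k \in C_k$ with
\begin{equation} \label{eq:local}
|\rho_{ij}| \geq \tau + \delta \ \text{ for distinct } i, j \in C_k,
\qquad
|\rho_{u_k j}| \leq \tau - \delta \ \text{ for } j \notin C_k.
\end{equation}
Then, with probability at least $1 - \binom{p}{2} b(n,\delta)$, every $C_k$ with $k \in K$ is an independent maximal clique of $\hat{E}(\tau)$, and no other independent maximal clique has a unique member in $\bigcup_{k \in K} C_k$.
\end{proposition}

In particular, if these child sets cover $[p]$, they are exactly the output of the search.
When $E_0$ is thresholdable, we may take $(\tau,\delta) = (\tau_0,\gamma)$ and let $K$ contain all factors that have a unique child.
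Those factors are then recovered whether or not the others have unique children.
Exact recovery is also possible without thresholdability.

\begin{example}
Consider a standardized linear model with $C_1 = \{1,2\}$, $C_2 = \{3,4\}$, loadings $(0.5, 0.9, 0.9, 0.5)$ and factor correlation $0.7$.
Then $\rho_{12} = \rho_{34} = 0.45$ and $\rho_{23} = 0.567$, so $E_0$ is not thresholdable.
However, $\rho_{13} = \rho_{24} = 0.315$ and $\rho_{14} = 0.175$.
Hence \eqref{eq:local} holds with $u_1 = 1$, $u_2 = 4$, $\tau = 0.4$ and $\delta = 0.05$, and $\psi(\hat{E}(0.4)) = A_0$ with probability at least $1 - 6\,b(n, 0.05)$.
\end{example}

\section{Discussion} \label{sec:discussion}

We have derived the consistency theorem of \citet{Kim2026} from one inequality for each pair and one chain of inclusions for each factor.
The same lines show that the neighborhood search used in practice is correct.
They never require the whole graph to be right, which is what gives Proposition~\ref{prop:partial}.

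The simplification has limits.
The probabilistic step is the original union bound, stated pair by pair.
The combinatorial step should be compared with the proof of Lemma~4.3 in \citet{Kim2023}, which we describe from memory and have not compared with ours line by line.
That proof shows that $C_k$ is the only maximal clique containing $u_k$, and then excludes all other maximal cliques because the child sets cover the vertices.
It is also only a few lines long, and we do not claim that our combinatorial step is shorter than that one proof taken alone.
The saving lies in the argument as a whole: Equation~\eqref{eq:sandwich} takes the place of that lemma, and the only other graph fact used is one that the algorithm needs anyway.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

If $\hat{E}(\tau_0)$ and $E_0$ disagree on a pair $(i,j)$, then by \eqref{eq:separation} the threshold $\tau_0$ lies weakly between $|r_{ij}|$ and $|\rho_{ij}|$, so
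\begin{equation} \label{eq:pair}
|r_{ij} - \rho_{ij}| \geq \bigl| \tau_0 - |\rho_{ij}| \bigr| \geq \gamma.
\end{equation}
Summing \eqref{eq:tail} over all pairs gives \eqref{eq:bound}, and the growth condition says that $p_n^2\, b(n,\gamma) \to 0$.

It remains to show that $\psi(E_0) = A_0$.
In any graph, $N(v)$ is the union of the maximal cliques containing $v$, so it is a clique exactly when there is only one of them.
Hence the independent maximal cliques are the neighborhoods that are cliques.
In $\mathcal{G}_0$, the sets $C_k = N(u_k)$ are of this kind, and they are distinct by Condition~\ref{con:ucc}.
Conversely, let $N(v)$ be a clique and choose $k$ with $v \in C_k$.
A clique lies in the neighborhood of each of its members.
Applying this to $v \in C_k$, and then to $u_k \in N(v)$, gives
\begin{equation} \label{eq:sandwich}
C_k \subseteq N(v) \subseteq N(u_k) = C_k.
\end{equation}
Thus the independent maximal cliques are exactly $C_1, \dots, C_d$. \qed

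\subsection{Proof of Remark~\ref{rem:conventions}}

(a) The proof of Theorem~\ref{thm:main} uses $\tau_0$ and $\gamma$ only through \eqref{eq:separation}, which the replacements also satisfy.

(b) For $0 < \epsilon < \gamma$ we have
$\Prob(|r_{ij} - \rho_{ij}| \geq \gamma) \leq \Prob(|r_{ij} - \rho_{ij}| > \epsilon) \leq b(n,\epsilon)$.
Under left-continuity, letting $\epsilon \uparrow \gamma$ gives \eqref{eq:tail} at $\gamma$, which is the only value used.
In general, an edge of $E_0$ is missed on $T$, which gives the lower bound.
Outside $T$, every misclassified pair has $|r_{ij}| \neq \tau_0$, so the first inequality in \eqref{eq:pair} is strict.
Summing over pairs gives the upper bound.

(c) Equation~\eqref{eq:sandwich} applies to every $v$ that has a parent and whose neighborhood is a clique.
For a parentless $v$, the neighborhood $N(v) = \{v\}$ is a clique and is not a child set. \qed

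\subsection{Proof of Proposition~\ref{prop:partial}}

Consider a pair that appears in \eqref{eq:local}.
As in \eqref{eq:pair}, if exactly one of $|r_{ij}|$ and $|\rho_{ij}|$ exceeds $\tau$, then $|r_{ij} - \rho_{ij}| \geq \delta$.
With probability at least $1 - \binom{p}{2} b(n,\delta)$, this happens for no such pair.
On that event, for each $k \in K$, the set $C_k$ is a clique of $\hat{E}(\tau)$ and equals $N(u_k)$ in that graph.
It is therefore an independent maximal clique, as shown in Appendix~\ref{app:main}.
If an independent maximal clique has a unique member $v \in C_k$ with $k \in K$, then it equals $N(v)$, and \eqref{eq:sandwich} gives $N(v) = C_k$. \qed

\end{document}
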